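# Conditional and Monotone Lower Bounds for Pair Control in Friend-Oriented Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Guttmann, Mustajbašić, and Simola showed that, in a friend-oriented hedonic game, one can compute in polynomial time how many agents must be added so that two given agents share a coalition of some core stable partition. We study how far the running time can be reduced, even if the budget may be exceeded. Let $m$ be the input size and $w$ the number of agents available for addition. For fixed $k'\ge k\ge2$, the task is to distinguish an optimum of at most $k$ from an optimum above $k'$.

Linear time suffices for $k'=2k-1$. Under the directed Cycle Hypothesis, time $\tilde O(mw^{1/2-\varepsilon})$ does not suffice for $k'=2k-2$, however large $k$ is, and time $\tilde O(mw^{1-\varepsilon})$ does not suffice for $k'<\lfloor 3k/2\rfloor$. Algorithms attain both exponents of $w$, the first for $k\ge3$ and with randomization. For monotone circuits we prove the corresponding lower bounds $\Omega(m^{3/2-\varepsilon})$ and $\Omega(m^{2-\varepsilon})$ without any hypothesis.

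## 1 Introduction

In a hedonic game, agents split into coalitions, and each agent cares only about the members of its own coalition. Chen et al. [7] introduced control into this model: an outside party adds or deletes agents in order to obtain a stable partition of a desired form. Their main algorithms concern friend-oriented preferences and the goal of bringing a given pair together by adding agents. For core stability they obtain time cubic in the number of agents, through a two-terminal Steiner network problem.

A controller who faces a large friendship network may prefer to add a few agents too many if this makes the computation fast. The two agents need a chain of friendships in each direction. Choosing the chains separately takes linear time and at most doubles the cost. We show that, under a hypothesis on cycle detection, no smaller constant factor is possible in anything close to linear time.

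**Our contributions.** Let Gap$(k,k')$ be the problem of distinguishing instances in which $k$ added agents suffice from instances in which $k'$ do not. Let $m$ count the agents and friendship arcs, and let $w$ count the agents that may be added.

- Gap$(k,2k-1)$ is solvable in linear time. Under the Cycle Hypothesis (Section 2), for every $k\ge2$, Gap$(k,2k-2)$ is solvable neither in time $\tilde O(mw^{1/2-\varepsilon})$ nor in time $\tilde O(m^{4/3-\varepsilon})$. The same two bounds therefore apply to every constant approximation factor below 2.
- The exponent $1/2$ cannot be raised when $k\ge3$. A randomized algorithm solves Gap$(k,2k-\lceil\sqrt{k/2}\rceil)$ in time $\tilde O(k^2m\sqrt w)$.
- Under the same hypothesis, Gap$(k,\lfloor3k/2\rfloor-1)$ is not solvable in time $\tilde O(m^{2-\varepsilon})$ for any $k\ge2$. This includes the exact problem with budget two. For individual rationality and individual stability, budget one is already this hard.
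- For monotone circuits, the jump between $2k-1$ and $2k-2$ holds unconditionally. If yes-instances have friendship chains of bounded length, the circuit size rises from $O(m)$ to $\Omega(m^{3/2-\varepsilon})$.

Table 1 summarizes the results. Under the hypothesis, they determine the exponent of $w$ for all $k'$ when $k\le4$. For $k\ge5$, the bounds in the second row do not match.

**Table 1.** Gap$(k,k')$ for fixed $k\ge2$ and every $\varepsilon>0$. The last column uses the bounded-length promise of Section 5.

| Range of $k'$ | Time achieved | Time excluded under the Cycle Hypothesis | Monotone size |
|---|---|---|---|
| $k\le k'<\lfloor3k/2\rfloor$ | $\tilde O(mw)$ | $\tilde O(mw^{1-\varepsilon})$ | $\Omega(m^{2-\varepsilon})$ |
| $\lfloor3k/2\rfloor\le k'<2k-\lceil\sqrt{k/2}\rceil$ | $\tilde O(mw)$ | $\tilde O(mw^{1/2-\varepsilon})$ | $\Omega(m^{3/2-\varepsilon})$ |
| $2k-\lceil\sqrt{k/2}\rceil\le k'\le2k-2$ | $\tilde O(m\sqrt w)$, randomized | $\tilde O(mw^{1/2-\varepsilon})$ | $\Omega(m^{3/2-\varepsilon})$ |
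| $k'\ge2k-1$ | $O(m)$ | – | $O(m)$ |

**Related work.** The underlying graph problem is Strongly Connected Steiner Subgraph with two terminals. Polynomial algorithms are due to Li et al. [14], Natu and Fang [16], and Feldman and Ruhl [12]. The bound used in [7] is $O(|V||E|+|V|^2\log|V|)$. Chitnis et al. [8] give lower bounds for two terminals with a growing number of required paths. Chitnis, Feldmann, and Manurangsi [9] derive hardness of factor $2-\varepsilon$ from Gap-ETH when the number of terminals is a parameter. We know of no earlier bound on the exponent for two terminals and one path in each direction.

The closest results concern directed girth. Chechik et al. [6] approximate it within $O(j\log j)$ in time $\tilde O(m^{1+1/j})$. Dalirrooyfard and Vassilevska Williams [10] reach factor 2 in subquadratic time and show that this is optimal under the Cycle Hypothesis. Our quadratic time bounds are simple relatives of their reduction. Our randomized algorithm adapts the method, from both papers, of pruning searches by tests against sampled vertices.

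The bound for Gap$(k,2k-2)$ uses Behrend's sphere construction [5] in the manner of Ruzsa and Szemerédi [17] and Alon [2]. Tierno and Yang [18] also use convexity in a reduction to a reachability problem. The encoding of cliques by sliding windows in Section 5 comes from Lincoln et al. [15].

Several fine-grained hypotheses, including 3SUM, APSP, Hyperclique, and ETH, were refuted in late 2026; see [1, 13] and the overview in [19]. We know of no refutation of the Cycle Hypothesis. We state our time bounds as reductions from a more general problem, and these remain valid whatever its status.

**Outline of the paper.** Section 2 defines the problems, and Section 3 proves three structural lemmas. Sections 4 and 5 treat running time and monotone circuits, respectively, each with the upper bounds first. Section 6 lists open questions.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The notation $\tilde O$ hides factors polylogarithmic in the input size. Algorithms run on a word RAM and may be randomized with bounded error.

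**Friend-oriented games.** In a friendship graph $F$, an arc $(u,v)$ means that $u$ regards $v$ as a friend. All other agents are enemies of $u$. An agent prefers coalitions with more friends and breaks ties in favor of fewer enemies. A partition is

- *core stable* if there is no coalition that all its members strictly prefer to their own;
- *individually rational* if no agent prefers being alone;
- *individually stable* if no agent gains by moving to another, possibly empty, coalition whose members do not lose by the move.

**The control problem.** An instance consists of a friendship graph $F$ on original agents $U$ and additional agents $W$, and two agents $x,y\in U$. Let $w=|W|\ge1$, and let $m$ be the number of agents plus the number of arcs. A set $W'\subseteq W$ is a *solution* if the game on $U\cup W'$ has a core stable partition with $x$ and $y$ in one coalition. Let $\mathrm{opt}$ be the least size of a solution, or $\infty$ if there is none.

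**Observation 1** ([11]; [7, Observation 7]). *A set $W'$ is a solution if and only if $x$ and $y$ are mutually reachable in $F[U\cup W']$.*

> **Gap$(k,k')$**
> **Input:** An instance with $\mathrm{opt}\le k$ or $\mathrm{opt}>k'$.
> **Question:** Is $\mathrm{opt}\le k$?

Thus Gap$(k,k)$ is the problem FriHG-CS-PA-AddAg of [7] with budget $k$.

Routing the outgoing and incoming arcs of each agent through binary trees of new original agents preserves $\mathrm{opt}$ and $w$, and changes $m$ by a constant factor. For time bounds on Gap$(k,k')$, we may therefore assume that all in-degrees and out-degrees are at most two.

As in [7], we form a weighted digraph $G$ by splitting each $v\in W$ into an arc $(v^-,v^+)$ of weight one. The vertex $v^-$ receives the incoming arcs and $v^+$ the outgoing arcs. All other arcs have weight zero. We write $\omega$ for weight and $d$ for distance in $G$. Then $\mathrm{opt}$ is the least weight of an arc set that contains an $x$–$y$ path and a $y$–$x$ path.

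**The hardness assumption.** The *Cycle Hypothesis*, usually called the $k$-Cycle Hypothesis (see [10]), states the following. For every $\varepsilon>0$ there is an $\ell$ such that no algorithm detects a directed cycle of length $\ell$ in digraphs with $h$ arcs in time $O(h^{2-\varepsilon})$. We reduce from a more general problem.

> **Pair Reachability**
> **Input:** A digraph $H$ and vertex pairs $(p_t,q_t)_{t\in T}$, of total size $h$.
> **Question:** Is $q_t$ reachable from $p_t$ for some $t\in T$?

The Cycle Hypothesis excludes time $\tilde O(h^{2-\varepsilon})$ for this problem, by color coding [4]. Color the vertices randomly with $\mathbb Z_\ell$ and keep only the arcs that increase the color by one. Split each vertex $t$ of color zero into a source $p_t$ and a sink $q_t$. A $p_t$–$q_t$ path gives a cycle of length $\ell$, and any fixed cycle of length $\ell$ survives with constant probability.

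## 3 Structural Observations

**Optimal solutions.** The first lemma is the known structure behind the exact algorithms [12, 14, 16].

**Lemma 1.** *If $\mathrm{opt}<\infty$, then $G$ has a simple $x$–$y$ path $P$ and a simple $y$–$x$ path $Q$ with $\omega(P\cup Q)=\mathrm{opt}$, and these have arc-disjoint common subpaths $S_1,\dots,S_r$, $r\ge0$, such that:*

1. *each $S_i$ begins and ends with an arc of weight one;*
2. *every common arc of weight one lies in some $S_i$;*
3. *$P$ traverses $S_1,\dots,S_r$ in this order, and $Q$ traverses them in the opposite order.*

*Proof.* In an optimal arc set, choose any $P$, and then choose $Q$ with the fewest arcs outside $P$. Consider the maximal common subpaths with at least one arc. Suppose two of them occur in the same order on $P$ and $Q$. The part of $Q$ between them has an arc outside $P$. Replacing this part by the corresponding part of $P$, and removing cycles, contradicts the choice of $Q$. Hence the orders are opposite. Discard the subpaths of weight zero and trim the others. ∎

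We put $s=\sum_i\omega(S_i)$ and $s_{\max}=\max_i\omega(S_i)$, with $s_{\max}=0$ if $r=0$. Then
$$\omega(P)+\omega(Q)=\mathrm{opt}+s\qquad\text{and}\qquad r\le s\le\mathrm{opt}.\tag{1}$$

**Towers.** All our hard instances for core stability have the following form. Fix $k\ge2$ and a finite set $T$. For $i\in[k-1]$, let $H_i$ be a digraph with maps $\mathrm{in}_i,\mathrm{out}_i\colon T\to V(H_i)$. The $H_i$ are disjoint. Define
$$R_i=\{(t,t'):\mathrm{out}_i(t')\text{ is reachable from }\mathrm{in}_i(t)\text{ in }H_i\}.$$

The original agents of the *tower* are $x$, $y$, and the vertices of all $H_i$. For each $t\in T$ and each *level* $i\in[k]$ there is an additional agent $t^i$. The tower contains the arcs of all $H_i$ and, for every $t\in T$:

- the arcs $t^i\to\mathrm{in}_i(t)$, $\ \mathrm{out}_i(t)\to t^{i+1}$, and $t^{i+1}\to t^i$, for $i\in[k-1]$;
- arcs in both directions between $x$ and $t^1$, and between $y$ and $t^k$.

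A *loop* of a relation is a pair $(t,t)$ in it. We write $R_i\cdots R_j$ for the composition that applies $R_i$ first.

**Lemma 2.** *Every tower satisfies the following.*

1. *If all $R_i$ have a common loop, then $\mathrm{opt}\le k$.*
2. *If no $R_i$ has a loop, then $\mathrm{opt}\ge\lfloor3k/2\rfloor$.*
3. *If no composition $R_i\cdots R_j$ with $i\le j$ has a loop, then $\mathrm{opt}\ge2k-1$.*

*Proof.* A common loop $(t,t)$ gives the solution $\{t^1,\dots,t^k\}$, which proves part 1.

For the other parts, let $W'$ be an inclusion-minimal solution and put $X_i=\{t:t^i\in W'\}$. Define a digraph $C$ on $W'\cup\{x,y\}$. It has the arcs at $x$ and $y$, the *down arcs* $t^{i+1}\to t^i$, and the *up arcs* $t^i\to u^{i+1}$ for $(t,u)\in R_i$. Reachability in $C$ agrees with reachability in $F[U\cup W']$. By minimality, $C$ is strongly connected.

In particular, every two consecutive levels are joined by an up arc and by a down arc. If both levels were singletons, the down arc would force them to hold the same element, and the up arc would give a loop. Grouping the levels in pairs proves part 2.

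For part 3, suppose $X_i=\{t\}$ and put $u_i=t$. We prove the following by induction on $p$, for $i<p\le k$:

> If $|X_j|\le2$ for all $i<j<p$, then $X_p$ contains $t$ and an element $u_p\ne t$ with $(u_{p-1},u_p)\in R_{p-1}$.

For $p=i+1$, the down arc into level $i$ gives $t\in X_p$. The up arc out of level $i$ gives $u_p$, which differs from $t$ because $R_i$ has no loop.

Let $p>i+1$. By induction, $X_j=\{t,u_j\}$ for $i\le j<p$. The element $u_{p-1}$ differs from $t$, and it differs from $u_{p-2}$ because $R_{p-2}$ has no loop. So its agent on level $p-1$ has no outgoing down arc. Since $1<p-1<k$, this agent is not adjacent to $x$ or $y$ either. It must therefore have an outgoing up arc, which defines $u_p\in X_p$. We have $(t,u_p)\in R_i\cdots R_{p-1}$, so $u_p\ne t$.

Now follow a $y$–$x$ path in $C$ until it first reaches level $p-2$. It arrives from $t^{p-1}$, the only agent on level $p-1$ with an outgoing down arc. It had not visited level $p-2$ earlier, so it entered $t^{p-1}$ from $t^p$. Thus $t\in X_p$, completing the induction.

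It follows that between any two levels of size one there is a level of size at least three. Hence $|W'|\ge2k-1$. ∎

**Labels.** To apply part 3, we will let $R_i$ relate only elements with the same $i$-th label. About $\sqrt{|T|}$ labels suffice, for every fixed $k$. This is why our bounds do not deteriorate as $k$ grows.

**Lemma 3.** *Fix $k\ge2$ and $\eta>0$. For every $n$ there are a set $\Lambda$ of size $O(n^{1+\eta})$ and maps $\lambda_1,\dots,\lambda_{k-1}\colon[n]^2\to\Lambda$ such that:*

1. *for each $i$, the values $b$ and $\lambda_i(a,b)$ determine $a$;*
2. *if $i\le j$, $t_{j+1}=t_i$, and $\lambda_p(t_p)=\lambda_p(t_{p+1})$ for $i\le p\le j$, then $t_i=t_{i+1}=\dots=t_{j+1}$.*

*After $O(n^{1+\eta})$ preprocessing, each label can be computed in constant time.*

*Proof.* Choose an integer $\nu\ge3$ with $\nu/(\nu-2)\le1+\eta$, and let $q=\lceil(\nu n)^{1/(\nu-2)}\rceil$. The points of $[q]^\nu$ have at most $\nu q^2$ different squared norms. Hence some sphere contains at least $q^{\nu-2}/\nu\ge n$ of them, and enumeration finds it. Identify $[n]$ with $n$ points on this sphere. Put $\Lambda=[kq]^\nu$ and
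$$\lambda_i(a,b)=a+ib.$$
Part 1 is immediate.

Part 2 is trivial for $i=j$, so let $i<j$. Write $t_p=(a_p,b_p)$ and $L_p=\lambda_p(t_p)=\lambda_p(t_{p+1})$. For $i<p\le j$ we have $L_p-L_{p-1}=b_p$. Since $t_{j+1}=t_i$, we also have $L_j-L_i=(j-i)b_i$. Thus $b_i$ is the average of $b_{i+1},\dots,b_j$. All these points lie on one sphere, so they coincide by strict convexity. By part 1, the $a_p$ coincide too. ∎

Suppose that each $R_i$ has no loop and relates only elements with equal $\lambda_i$-labels. By Lemma 3(2), a loop of $R_i\cdots R_j$ would give a loop of $R_i$. So Lemma 2(3) applies. The same holds for tuples of pairs labeled coordinatewise.

## 4 Running Time

We begin with the two ends of the range. The exact algorithm is the token game of [12], arranged so that its time depends on $w$.

**Proposition 1.** *The value $\mathrm{opt}$ can be computed in time $\tilde O(mw)$.*

*Proof.* Let $K=\{x,y\}\cup\{v^-,v^+:v\in W\}$. The states are the vertex pairs $(p,q)$ with $p\in K$ or $q\in K$. There are three kinds of moves:

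- If $q\in K$, move $p$ forward along an arc, paying its weight.
- If $p\in K$, move $q$ backward along an arc, paying its weight.
- If $p,q\in K$, swap them, paying $d(p,q)$.

There are $O(mw)$ moves. Their costs, and a cheapest sequence from $(x,x)$ to $(y,y)$, can be found in time $\tilde O(mw)$.

By induction, a sequence of cost $c$ from $(x,x)$ to $(p,q)$ gives an arc set of weight at most $c$ with an $x$–$p$ path and a $q$–$x$ path. So the computed cost is at least $\mathrm{opt}$.

Conversely, let $S_i$ lead from $a_i$ to $b_i$, and put $a_0=b_0=x$ and $a_{r+1}=b_{r+1}=y$. From $(b_i,a_i)$, move the first entry along $P$ to $a_{i+1}$, move the second backward along $Q$ to $b_{i+1}$, and swap. The total cost is at most $\omega(P)+\omega(Q)-s=\mathrm{opt}$. ∎

**Proposition 2.** *In time $O(m)$ one can compute a value that is at least $\mathrm{opt}$ and, if $\mathrm{opt}<\infty$, at most $\mathrm{opt}+s-s_{\max}$. Hence Gap$(k,2k-1)$ is solvable in linear time for every $k\ge1$.*

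*Proof.* Compute
$$\min_{a,b}\ \big(d(x,a)+d(y,a)+d(a,b)+d(b,x)+d(b,y)\big).$$
This takes four single-source searches, and a fifth search in which each $a$ starts with label $d(x,a)+d(y,a)$. All finite labels are integers of size $O(m)$, so bucket queues give linear time.

The five paths connect $x$ and $y$ in both directions, so the value is at least $\mathrm{opt}$. If $r=0$, the choice $a=b=x$ gives at most $\mathrm{opt}$. Otherwise, let $a,b$ be the ends of a heaviest $S_i$. By (1), this gives at most $\mathrm{opt}+s-s_{\max}\le2\,\mathrm{opt}-1$. ∎

Proposition 2 saves the weight of one common subpath. The next algorithm saves one agent for every two common subpaths.

**Theorem 1.** *For every $k\ge1$, Gap$(k,2k-\lceil\sqrt{k/2}\rceil)$ is solvable by a randomized algorithm in time $\tilde O(k^2m\sqrt w)$.*

*Proof.* If $k>w$, it suffices to test whether $W$ is a solution, so assume $k\le w$. Let $N=O(m)$ be the number of vertices of $G$.

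Put $x^-=x^+=x$ and $f(x)=0$. For $v\in W$ we maintain an integer or infinite estimate $f(v)$, initially $d(x,v^-)+1+d(v^+,x)$. The invariant is that, if $f(v)$ is finite, some arc set of weight at most $f(v)$ contains $(v^-,v^+)$, an $x$–$v^-$ path, and a $v^+$–$x$ path.

Let $G_f$ consist of $G$, a copy of $G$ with vertices $\hat z$, and an arc from $u^-$ to $\hat u^+$ of weight $f(u)$ for each $u\in W\cup\{x\}$ with $f(u)<\infty$. Write $D$ for distance in $G_f$. By the invariant, a walk from $p$ to $\hat q$ gives an arc set of $G$, of no greater weight, that contains a $p$–$x$ path and an $x$–$q$ path. Consequently:

- $D(y,\hat y)\ge\mathrm{opt}$;
- replacing $f(v)$ by any value of at least $D(v^+,\hat v^-)+1$ preserves the invariant.

For $u,v\in W$, let $c(u,v)=d(u^+,v^-)+d(v^+,u^-)+1$. Then $D(v^+,\hat v^-)+1\le f(u)+c(u,v)$. Call $(u,v)$ *tense* if $f(u)+c(u,v)<f(v)$.

**Claim 1.1.** *In time $\tilde O(m\sqrt w)$ one can compute estimates $f'\le f$ that satisfy the invariant and, with high probability, have the following property. Whenever $(u,v)$ and $(v,t)$ are both tense, $f'(v)<f(v)$ or $f'(t)<f(t)$.*

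*Proof.* We make *offers* to agents and let $f'(t)$ be the minimum of $f(t)$ and the offers to $t$. Every offer to $t$ will be at least $D(t^+,\hat t^-)+1$, so the invariant is kept.

*Step 1: sampling.* Draw $\lceil\kappa\sqrt w\log^2N\rceil$ independent uniform vertices of $G$, for a large constant $\kappa$. Let $Z$ be the set drawn, and let $Z'=Z\cup\{\hat z:z\in Z\}$. Compute all distances in $G_f$ from and to $Z'$. For every $t\in W$ and $z\in Z'$, offer $D(t^+,z)+D(z,\hat t^-)+1$ to $t$.

The remaining steps are carried out for each $v\in W$ with $f(v)<\infty$. Let $A$ and $B$ be the sets of vertices reachable from $v^+$ in $G_f$ and in $G$, respectively. Say that $a\in A$ *beats* $b\in B$ if
$$D(v^+,a)+D(a,\hat b)<f(v)+d(v^+,b).\tag{2}$$
We need two facts.

(F1) *If $(u,v)$ is tense, then every vertex $a$ of a shortest $v^+$–$\hat v^-$ path beats every $b\in B$.* Indeed, the left side of (2) is at most $D(v^+,\hat v^-)+1+d(v^+,b)$, and $D(v^+,\hat v^-)+1<f(v)$.

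(F2) *If $(v,t)$ is tense and some $a\in A\cap Z'$ beats a vertex $b$ of a shortest $v^+$–$t^-$ path, then Step 1 lowers the estimate of $t$.* By (2) and integrality, the offer made through $a$ is at most
$$d(t^+,v^-)+1+\big(f(v)+d(v^+,b)-1\big)+d(b,t^-)+1=f(v)+c(v,t)<f(t).$$

*Step 2: choosing tests.* Start with $A_0=A\cap Z'$ and $B_0=B\cap Z$. While both current sets are nonempty, and for at most $J=\lceil10\log_2N\rceil$ iterations, choose $a_j\in A_{j-1}$ and $b_j\in B_{j-1}$ uniformly and independently. Set
$$A_j=\{a\in A_{j-1}:a\text{ beats }b_j\},\qquad B_j=\{b\in B_{j-1}:a_j\text{ does not beat }b\}.$$
All distances needed here are known from Step 1.

Let $\pi$ be the fraction of pairs in $A_{j-1}\times B_{j-1}$ that satisfy (2). By independence, the conditional expectation of $|A_j||B_j|$ is
$$\pi(1-\pi)|A_{j-1}||B_{j-1}|\le\tfrac14|A_{j-1}||B_{j-1}|.$$
So one of the two sets becomes empty, except with probability at most $2N^24^{-J}$.

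Let $A^*$ consist of the vertices of $A$ that beat every chosen $b_j$. Let $B^*$ consist of the vertices of $B$ beaten by no chosen $a_j$. We have shown that, with high probability, $A^*$ or $B^*$ avoids $Z'$, and the algorithm knows which.

Given $f$, each of these sets is determined by $v$ and a list of at most $J$ vertices. It thus belongs to a family of $N^{O(\log N)}$ sets that does not depend on the sample. A fixed set of more than $2N/\sqrt w$ vertices of $G_f$ avoids $Z'$ with probability at most $\exp(-\kappa\log^2N)$. By a union bound, with high probability every set of the family that avoids $Z'$ has at most $2N/\sqrt w$ vertices.

*Step 3: a pruned search.* If $A^*$ avoids $Z'$, run Dijkstra's algorithm from $v^+$ in $G_f$. Expand an extracted vertex $a$ only if it beats all $b_j$ when its current label replaces $D(v^+,a)$ in (2). Offer $v$ the final label of $\hat v^-$ plus one.

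Otherwise run Dijkstra's algorithm from $v^+$ in $G$. Expand an extracted vertex $b$ only if no $a_j$ beats it when its current label replaces $d(v^+,b)$ in (2). This gives upper bounds on some distances $d(v^+,t^-)$.

Labels never underestimate distances, and a larger label makes either test harder to pass. Hence only vertices of $A^*$, respectively $B^*$, are expanded. If a shortest path from $v^+$ lies within that set, the usual proof of Dijkstra's algorithm shows that its vertices are extracted with their true distances and expanded. We abort a search that exceeds $2N/\sqrt w$ expansions. With high probability this never happens.

*Step 4: the reverse direction.* Repeat Steps 2 and 3 with all arcs reversed, exchanging the superscripts $+$ and $-$ and the two copies of $G$. This preserves $c$, the tense pairs, and the offers of Step 1. The result is either an offer to $v$ or upper bounds on some distances $d(t^+,v^-)$. Whenever bounds on both $d(v^+,t^-)$ and $d(t^+,v^-)$ were found, offer $t$ their sum plus $f(v)+1$.

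For correctness, let $(u,v)$ and $(v,t)$ be tense. Then $f(v)<\infty$. Suppose Step 1 does not lower the estimate of $t$. If either of the two searches for $v$ is of the first kind, then (F1) shows that the estimate of $v$ is lowered. Otherwise, (F2) shows that both distances in Step 4 are found exactly, and $t$ is offered $f(v)+c(v,t)<f(t)$.

Step 1 takes time $\tilde O(m\sqrt w)$. Since degrees are bounded, the other steps take time $\tilde O(\sqrt w+m/\sqrt w)$ for each $v$. As $w\le m$, the claim follows. ⋄

The algorithm applies Claim 1.1 for $k^2$ rounds. It then takes the smaller of $D(y,\hat y)$ and the value from Proposition 2. It accepts if this number is at most $2k-\lceil\sqrt{k/2}\rceil$. The number is always at least $\mathrm{opt}$, so no-instances are rejected.

Suppose $\mathrm{opt}\le k$ and all rounds succeed. If $r=0$, Proposition 2 already gives $\mathrm{opt}$. Otherwise, let $(v_i^-,v_i^+)$ be the first arc of $S_i$. Let $p_i$ be the weight of $P$ from $x$ to $v_i^+$, and let $q_i$ be the weight of $Q$ from $v_i^-$ to $x$. Define the *saving*
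$$\sigma_i=p_i+q_i-f(v_i).$$
Savings are integers, start at one or more, and never decrease. For $i<j$,
$$c(v_i,v_j)\le(p_j-p_i-1)+(q_j-q_i-1)+1,$$
so $(v_i,v_j)$ is tense whenever $\sigma_i=\sigma_j$.

While all $r$ savings are below $\lceil r/2\rceil$, three of them are equal. Claim 1.1 then increases one of them. During this time their sum stays below $r^2\le k^2$. Thus after $k^2$ rounds some $\sigma_i\ge\lceil r/2\rceil$, and
$$D(y,\hat y)\le(\omega(Q)-q_i)+f(v_i)+(\omega(P)-p_i)\le\mathrm{opt}+s-\lceil r/2\rceil.$$

Let $\beta=\max\{s_{\max},\lceil r/2\rceil\}$. Then $s\le rs_{\max}\le2\beta^2$. The computed number is therefore at most
$$\mathrm{opt}+s-\beta\le k+s-\lceil\sqrt{s/2}\rceil\le2k-\lceil\sqrt{k/2}\rceil.$$
The last step holds because $s\le k$ and $s-\lceil\sqrt{s/2}\rceil$ is nondecreasing on the nonnegative integers. ∎

We now turn to the lower bounds.

**Theorem 2.** *Fix $k\ge2$ and $0<\varepsilon\le1/3$. Either of the following implies that Pair Reachability is solvable in time $\tilde O(h^{2-\varepsilon/2})$, and hence that the Cycle Hypothesis is false.*

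1. *Gap$(k,\lfloor3k/2\rfloor-1)$ is solvable in time $\tilde O(mw^{1-\varepsilon})$ or $\tilde O(m^{2-\varepsilon})$.*
2. *Gap$(k,2k-2)$ is solvable in time $\tilde O(mw^{1/2-\varepsilon})$ or $\tilde O(m^{4/3-\varepsilon})$.*

*This holds even if the algorithms only handle friendship graphs with in-degrees and out-degrees at most two.*

*Proof.* Let $H$ and $(p_t,q_t)_{t\in T}$ be given. The degree restriction is met as in Section 2.

For part 1, build a tower in which each $H_i$ is a copy of $H$, with $\mathrm{in}_i(t)=p_t$ and $\mathrm{out}_i(t)=q_t$. Then $(t,t)\in R_i$ exactly when $p_t$ reaches $q_t$. By Lemma 2, a yes-instance gives $\mathrm{opt}\le k$, and a no-instance gives $\mathrm{opt}\ge\lfloor3k/2\rfloor$. Since $m,w=O(h)$, part 1 follows.

For part 2, let $n=\lceil\sqrt{|T|}\rceil$, regard $T$ as a subset of $[n]^2$, and apply Lemma 3 with $\eta=\varepsilon$. Let $H_i$ consist of one copy of $H$ for each label in $\Lambda$. Let $\mathrm{in}_i(t)$ and $\mathrm{out}_i(t)$ be the vertices $p_t$ and $q_t$ of the copy with label $\lambda_i(t)$.

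Again $(t,t)\in R_i$ exactly when $p_t$ reaches $q_t$, so a yes-instance gives $\mathrm{opt}\le k$. In a no-instance, no $R_i$ has a loop. Moreover, $R_i$ relates only elements with equal $\lambda_i$-labels, because the copies are disjoint. Lemmas 3 and 2 give $\mathrm{opt}\ge2k-1$.

The tower has $w=O(h)$ and $m=O(h^{(3+\varepsilon)/2})$, and it is built within the latter bound. Finally,
$$mw^{1/2-\varepsilon}=O(h^{2-\varepsilon/2})\qquad\text{and}\qquad m^{4/3-\varepsilon}=O(h^{2-5\varepsilon/6}).\qquad∎$$

**Corollary 1.** *Assume the Cycle Hypothesis, and let $\delta,\varepsilon>0$. Then $\mathrm{opt}$ cannot be approximated within a factor $2-\delta$ in time $\tilde O(mw^{1/2-\varepsilon})$ or $\tilde O(m^{4/3-\varepsilon})$. It cannot be approximated within a factor $3/2-\delta$ in time $\tilde O(m^{2-\varepsilon})$.*

*Proof.* The first approximation decides Gap$(k,2k-2)$ for $k>1/\delta$. The second decides Gap$(2,2)$. ∎

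Through the graph $G$, the bounds stated in terms of $m$ alone also hold for two-terminal Strongly Connected Steiner Subgraph with arc weights in $\{0,1\}$.

Chen et al. also give polynomial algorithms for individual rationality and individual stability [7, Theorem 1]. For these, a direct reduction suffices.

**Proposition 3.** *Assume the Cycle Hypothesis, and let $\varepsilon>0$. In friend-oriented games, time $\tilde O(m^{2-\varepsilon})$ does not suffice to decide whether adding at most one agent allows an individually rational partition with $x$ and $y$ together. The same holds for individual stability, and under either concept for the goal that $x$ is not alone.*

*Proof.* Take an instance of Pair Reachability, and make $H$ acyclic by contracting its strongly connected components. The original agents are $x$, $y$, and $V(H)$. Each $t\in T$ is an additional agent with arcs $x\to t$, $y\to t$, $t\to p_t$, and $q_t\to t$. After adding only $t$, there is a cycle exactly when $p_t$ reaches $q_t$.

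Without a cycle, every coalition of two or more agents has a member with no friend in it. Then only the partition into singletons is individually rational, and no other partition is individually stable.

Given a cycle, put $x$, $y$, and its agents together, and leave everyone else alone. This partition is individually rational. By [7, Lemma 1], an individually rational partition with $x$ and $y$ together can be turned into an individually stable one with $x$ and $y$ together. ∎

## 5 Monotone Circuits

This section uses no hypothesis. Fix an instance of size $m$, called the *host*. An input has one bit for each arc of the host and describes the subinstance formed by the arcs that are switched on. A *monotone circuit* uses constants and binary AND and OR gates.

Such a circuit *$(k,k',L)$-separates* the host if it satisfies two conditions:

- It accepts whenever adding at most $k$ agents creates an $x$–$y$ path and a $y$–$x$ path, each with at most $L$ arcs.
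- It rejects whenever $\mathrm{opt}>k'$.

The length promise makes reachability itself cheap for circuits, and it only strengthens the lower bounds.

**Proposition 4.** *For fixed $k\ge1$ and $L$, every host is $(k,2k-1,L)$-separated by a monotone circuit with $O(m)$ gates.*

*Proof.* Define the cost of a walk as the number of occurrences of additional agents in its interior. Consider walks with at most $L$ arcs between an agent and $x$ or $y$, in either direction. The Bellman–Ford recursion decides, with $O(m)$ monotone gates in total, for every agent and every $j\le k$ whether such a walk of cost at most $j$ exists.

Accept if there are $x$–$y$ and $y$–$x$ walks of total cost at most $k$. Also accept if some $v\in W$ has walks from $x$, from $y$, to $x$, and to $y$ of total cost at most $2k-2$. Acceptance implies $\mathrm{opt}\le2k-1$. The promised paths pass the first test if they share no additional agent, and the second test otherwise. ∎

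For the lower bound we use a theorem of Alon and Boppana [3]: *for fixed $\ell\ge3$, every monotone circuit that decides whether an $n$-vertex graph contains an $\ell$-clique has $\Omega((n/\log n)^\ell)$ gates.*

**Theorem 3.** *Fix $k\ge2$ and $\varepsilon>0$. For each of the following statements, there are a constant $L$ and an infinite family of hosts for which it holds.*

1. *Every $(k,2k-2,L)$-separating monotone circuit has $\Omega(m^{3/2-\varepsilon})$ gates.*
2. *Every $(k,\lfloor3k/2\rfloor-1,L)$-separating monotone circuit has $\Omega(m^{2-\varepsilon})$ gates.*

*Proof.* For part 1, fix a large integer $g$ and a small $\eta>0$. We reduce from detecting a $3g$-clique in a graph $\Gamma$ on $[n]$. Let $T=[n]^g\times[n]^g$. Apply the labels of Lemma 3 coordinatewise, so that $\lambda_i(a,b)\in\Lambda^g$.

The host is a tower. Its digraph $H_i$ has the vertices $(\gamma,p,z)$ with $\gamma\in\Lambda^g$, $0\le p\le2g$, and $z\in[n]^g$. For every $\gamma$, every $p\in[2g]$, and every *window* $(z_p,\dots,z_{p+g})\in[n]^{g+1}$, it has the arc
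$$\big(\gamma,\,p-1,\,(z_p,\dots,z_{p+g-1})\big)\ \to\ \big(\gamma,\,p,\,(z_{p+1},\dots,z_{p+g})\big).$$
A path through all layers thus spells a sequence $z_1,\dots,z_{3g}$. Put
$$\mathrm{in}_i(a,b)=(\lambda_i(a,b),0,b),\qquad\mathrm{out}_i(a,b)=(\lambda_i(a,b),2g,b).$$
The host does not depend on $\Gamma$, and its size is $m=O(n^{2g+1+\eta g})$.

Each position $j$ of a window *names* one or two vertices of $\Gamma$:

- If $j\le g$, it names $z_j$ and the vertex $a$ with $\lambda_i(a,z_j)=\gamma_j$.
- If $g<j\le2g$, it names $z_j$.
- If $j>2g$, it names $z_j$ and the vertex $a$ with $\lambda_i(a,z_j)=\gamma_{j-2g}$.

By Lemma 3(1), the vertex $a$ is unique if it exists. Switch an arc of $H_i$ on exactly when all vertices named by its window exist, are distinct, and are pairwise adjacent in $\Gamma$. All other arcs of the tower are always on. Each arc bit is therefore a constant or a conjunction of $O(g^2)$ edge variables of $\Gamma$. From now on, $R_i$ refers to this subinstance.

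**Claim 3.1.** *The relation $R_i$ has a loop at $(a,b)$ if and only if, for some $e\in[n]^g$, the entries of $a$, $b$, and $e$ form a $3g$-clique.*

*Proof.* The host paths in $H_i$ from $\mathrm{in}_i(a,b)$ to $\mathrm{out}_i(a,b)$ spell exactly the sequences $b,e,b$. On such a path, positions $j$ and $2g+j$ name $a_j$ and $b_j$, and position $g+j$ names $e_j$. So a clique switches on the whole path.

Conversely, suppose the path is on. One window contains the first copy of $b$, and another contains all of $e$. If $j'\le j$, then positions $j$ and $g+j'$ share a window. If $j'>j$, then positions $g+j'$ and $2g+j$ share a window. Thus every two of the $3g$ entries are tested for distinctness and adjacency. ⋄

If $\Gamma$ has a $3g$-clique, then all $R_i$ have a common loop. Hence $k$ agents suffice, with paths of at most $L=(k-1)(2g+2)+2$ arcs. If $\Gamma$ has no such clique, then no $R_i$ has a loop. Since paths in $H_i$ preserve $\gamma$, Lemmas 3 and 2 give $\mathrm{opt}\ge2k-1$.

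A separating circuit, together with $O(m)$ gates for the arc bits, therefore detects $3g$-cliques. Choose $g$ and $\eta$ so that
$$\frac{3g}{2g+1+\eta g}>\max\{1,\ 3/2-\varepsilon\}.$$
The theorem of Alon and Boppana now gives part 1.

For part 2, take $T=[n]^g$ and omit the tuples $a$ and the labels $\gamma$, so that position $j$ names only $z_j$. The host has size $O(n^{g+1})$. By the proof of Claim 3.1, $R_i$ has a loop at $b$ exactly when $b$ extends to a $2g$-clique. Parts 1 and 2 of Lemma 2 show that a separating circuit detects such cliques. Since $2g/(g+1)$ tends to 2, a sufficiently large $g$ gives part 2. ∎

## 6 Conclusion

Under the Cycle Hypothesis, the polynomial algorithm of Chen et al. for core stable pair control cannot be made truly subquadratic, even with two friends per agent and budget two. Exceeding a fixed budget $k\ge2$ gives linear time exactly when $2k-1$ agents are allowed. For $k\ge3$, allowing one agent fewer raises the optimal exponent of $w$ from $0$ to $1/2$.

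Three questions remain. First, we have not determined the exponent for $\lfloor3k/2\rfloor\le k'<2k-\lceil\sqrt{k/2}\rceil$; the smallest open case is Gap$(5,7)$. In particular, we do not give a subquadratic algorithm with one fixed factor below 2 for all budgets. Second, in terms of $m$ alone and for $k\ge3$, our conditional lower bound and our algorithm for Gap$(k,2k-2)$ have exponents $4/3$ and $3/2$. Third, that algorithm is not monotone, and we do not know whether the exponent $3/2$ in Theorem 3 is optimal for $k\ge3$.
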